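# A short proof of the connectedness of chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion showed that the chance constraint $P(h(x)\ge g(\xi))\ge p$ defines a path connected subset of a Banach space, whatever the distribution of $\xi$, if the components of $h$ are continuous, strictly quasiconcave and can be made arbitrarily large simultaneously. His proof uses Michael's selection theorem. We give a proof of a few lines which uses only the definitions. It joins any two feasible points by two line segments, and it works in every real topological vector space without continuity of $h$. An example shows that the common endpoint of the segments cannot always be chosen independently of the two points.

## 1 Introduction

A chance constraint admits those decisions for which a system of random inequalities holds with at least a prescribed probability. The resulting feasible set is known to be convex under generalized concavity assumptions on both the inequalities and the distribution (see [7], and [5] for results at high probability levels). For arbitrary distributions, convexity may fail even when the inequalities are linear.

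Henrion [3, Th. 3] found that connectedness survives for separable systems $h(x)\ge g(\xi)$, under conditions on $h$ alone. Given two feasible points, he joins their images under $h$ by a path through the componentwise maximum. He then proves that the multifunction $y\mapsto\{x \mid h(x)\ge y\}$ is lower semicontinuous, by means of a theorem from parametric optimization [1, Th. 3.1.6]. Next, he lifts the path to the decision space by Michael's selection theorem [6]. Finally, he attaches a line segment at each end of the lifted path. This is the only proof known to us. (We have not had access to the text of his journal article [4] on the subject, and all comparisons refer to [3].)

The purpose of this note is to show that the two end segments can be made to meet, so that nothing has to be lifted. The ideas of passing through a value which dominates both images, and of keeping segments feasible by quasiconcavity, are Henrion's. Even the point at which our segments meet occurs in his proof, as a Slater point for verifying lower semicontinuity. Our observation is that this point can itself serve as the corner of the path. The path in the image space, the multifunction and both auxiliary theorems then become unnecessary.

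We need just one definition, which we take from [3]. A function $f:X\to\mathbb R$ on a real linear space is *strictly quasiconcave* if, for all $x,z\in X$ and $\lambda\in(0,1]$,

$$f(z)>f(x)\quad\Longrightarrow\quad f(\lambda z+(1-\lambda)x)>f(x). \tag{1}$$

The closed line segment between $x$ and $z$ is written $[x,z]$, and inequalities between vectors are meant componentwise.

## 2 Result

Let $X$ be a real topological vector space, for instance a Banach space. Let $\xi$ be an $s$-dimensional random vector on a probability space $(\Omega,\mathcal A,P)$, let $p\in(0,1)$, and let $h:X\to\mathbb R^m$ and $g:\mathbb R^s\to\mathbb R^m$ be mappings. We take $g(\xi)$ to be measurable, as is implicit in the definition of the feasible set

$$M=\{x\in X\mid P(h(x)\ge g(\xi))\ge p\}. \tag{2}$$

The following statement contains Theorem 3 of [3], where it is assumed in addition that $X$ is a Banach space and $h$ is continuous.

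**Theorem 1** *Suppose that the components $h_i$ of $h$ are strictly quasiconcave and that, with $\mathbf 1=(1,\dots,1)$,*

$$h(X)\cap(t\mathbf 1+\mathbb R^m_+)\ne\emptyset\quad\text{for every } t\in\mathbb R. \tag{3}$$

*Then for any $x^1,x^2\in M$ there is a point $z$ with $[x^1,z]\cup[z,x^2]\subseteq M$. In particular, $M$ is path connected.*

**Proof.** Apply (3) with a number $t$ larger than all the $h_i(x^k)$. This gives $z\in X$ with

$$h_i(z)>h_i(x^k)\qquad(i=1,\dots,m;\ k=1,2). \tag{4}$$

Let $u=\lambda z+(1-\lambda)x^k$ with $\lambda\in(0,1]$ and $k\in\{1,2\}$. By (1) and (4) we have $h(u)\ge h(x^k)$, and therefore

$$P(h(u)\ge g(\xi))\ \ge\ P(h(x^k)\ge g(\xi))\ \ge\ p.$$

So both $[x^1,z]$ and $[z,x^2]$ lie in $M$. ∎

The topology of $X$ serves only to make line segments continuous paths. Moreover, the proof remains valid if some or all of the $h_i$ are quasiconcave instead of strictly quasiconcave, since for these components

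$$h_i(u)\ge\min\{h_i(z),h_i(x^k)\}=h_i(x^k).$$

When all components are quasiconcave, the argument has a geometric reading. The set $M$ is the union of the convex sets $\{x\mid h(x)\ge y\}$ over all $y$ with $P(y\ge g(\xi))\ge p$, a decomposition familiar from the theory of $p$-efficient points [2], [7]. Condition (3) makes any two of these sets intersect.

## 3 Explicit paths for storage level constraints

In the reservoir model of [3, Section 3], the corner $z$ can be written down. Let $0=t_0<t_1<\dots<t_s=T$, let $x\in X=L^\infty[0,T]$ be the extraction rate, and let $\xi_i$ be the random inflow during $[t_{i-1},t_i]$. The content of the reservoir starts at $l_0$, and with probability at least $p$ it must not exceed $\bar l$ at any of the times $t_1,\dots,t_s$. This is the constraint (2) with

$$h_i(x)=\int_0^{t_i}x(\tau)\,d\tau,\qquad g_i(\xi)=l_0-\bar l+\sum_{j=1}^i\xi_j\qquad(i=1,\dots,s).$$

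The $h_i$ are linear, and every constant rate $z\equiv c$ with $c>\max\{\|x^1\|_\infty,\|x^2\|_\infty\}$ satisfies (4). Thus one passes from one feasible control to another by moving linearly to a large constant rate, and from there linearly to the second control.

## 4 The linear case and a limiting example

Let $h(x)=Ax$ on $X=\mathbb R^n$, and let the rows of $A$ be positively linearly independent, as in [3, Lemma 4]. By Gordan's theorem of the alternative, this is equivalent to the existence of a vector $d$ such that all components of $Ad$ are positive. Then (3) holds, and (4) is satisfied by

$$z=\tau d\qquad\text{for any}\quad \tau>\max_{i,k}\frac{(Ax^k)_i}{(Ad)_i}.$$

Condition (3) cannot be omitted from Theorem 1, even for linear $h$ (see [3, Example 1]). One may still ask whether a single corner $z$ can serve for all pairs of feasible points, which would make $M$ star-shaped. This fails already for the identity mapping.

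**Example 1** *Let $X=\mathbb R^2$, let $h$ and $g$ be the identity, and let $p=1/2$. The assumptions of Theorem 1 are then satisfied. Take independent $\xi_1,\xi_2$ with*

$$P(\xi_1=n)=\frac1{n(n+1)},\qquad P(\xi_2=1/n)=\frac1{2n(n+1)}\qquad(n=1,2,\dots)$$

*and $P(\xi_2=0)=1/2$. Since $P(\xi_1\le n)=n/(n+1)$ and $P(\xi_2\le 1/n)=(n+1)/(2n)$, the feasible set is the infinite staircase*

$$M=\{x\in\mathbb R^2\mid x_1\ge1,\ x_2\ge 1/\lfloor x_1\rfloor\}.$$

*Given any $z\in M$, choose an integer $n>z_1$, so that $n\ge2$, and put $x=(n,1/n)\in M$. All points $u\ne x$ of $[x,z]$ sufficiently close to $x$ satisfy $n-1<u_1<n$ and $u_2<1/(n-1)$, and hence lie outside $M$.*

*Consequently, $M$ is not star-shaped with respect to any of its points. The corner in Theorem 1 must in general depend on $x^1$ and $x^2$, and the two segments cannot be replaced by one.*
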